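# NONLINEAR SEMI-BANDITS WITH LARGE ACTIONS: COSTLY EXPLORATION AND THE DEPENDENCE OF REGRET ON ACTION SIZE

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner selects $K$ of $N$ arms, observes their values, and earns a known polynomial of their mean. For nonnegative coefficients and fixed $K$, minimax regret is known to follow a square-root law with one term per degree. We determine the dependence on $K$ when $N$ exceeds a fixed power of $K$, and the law changes. For the square of the mean, regret is
$$\widetilde\Theta\big(\min\{T,\ (N/K^2)^{1/2}T^{3/4},\ (N/K)\sqrt T\}\big).$$
For the $d$-th power with $d\ge3$, it is
$$\widetilde\Theta\big(\min\{T,\ (N/K^2)^{d/3}T^{2/3},\ (N/K)^{d/2}\sqrt T\}\big),$$
where the case $d=3$ also requires $\log N\ge\log^2K$. Hidden factors depend only on the degree and $\log N$. The characterization extends uniformly to mixtures whose linear coefficient is at most $1/2$. For every mixture and every $N\ge2K$, we also determine regret up to degree-dependent constants outside explicit windows of horizons. Finally, convex links and their concave reflections, which share one law at fixed $K$, can differ by a factor $\Omega(K)$.

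## 1 Introduction

A larger action shows the learner more arms, and many more combinations of arms. With linear rewards the benefit is understood: regret for the selected mean is of order $\sqrt{NT/K}$. This paper asks how much a larger action helps when the reward depends on interactions.

The quadratic link $g(z)=(z/K)^2$ shows what is at stake. At horizon $T=(N/K)^2$, existing bounds place its regret between $\Omega(T/K^2)$ and $T$. They leave open whether any learning is possible by that time. We show that the answer is $\widetilde\Theta(T/\sqrt K)$.

Our starting point is the amplitude law of Anonymous (2027), which builds on the degree-dependent rates of Han et al. (2021). For links $\sum_j\beta_j(z/K)^j$ with nonnegative coefficients, it gives the rate $\sum_j\beta_j\min\{T,\sqrt{(N/K)^jT}\}$, up to logarithms and factors depending on $K$. That paper leaves the dependence on $K$ open. Resolving it requires new terms in the rate.

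**Costly exploration.** When arms move together in large blocks, a convex link favors actions made of a few whole blocks. An action spread over $K$ blocks observes far more interactions and earns less. This tradeoff produces a $T^{2/3}$ regime.

**Sparse residual interactions.** At order three and above, a small sample predicts all but nearly linearly many interactions. Each exception that is found points to others that can be monitored cheaply. The resulting policy attains the $T^{2/3}$ rate on arbitrary oblivious sequences.

**The quadratic exception.** At order two, every block can have its own hidden pool of partners. Recognizing the best pool requires finding many members of each, which raises the exponent to $3/4$.

**Contribution and positioning.** The main result, Theorem 6, is a minimax law covering all horizons with no hidden dependence on $K$. Table 1 lists the nearest results, and Appendix F credits the techniques used.

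Table 1: Nearest results and their dependence on action size.

| Closest work | Result and distinction |
|---|---|
| Anonymous (2027) | Amplitude law for fixed $K$. At degree $d$, the bounds differ by up to $K^{d+1/2}\sqrt{\log N}$. **Here:** matching dependence on $K$, with two new regimes. |
| Han et al. (2021) | Exponents of $N$ and $T$ under scalar feedback, with constants depending on $K$ and the link. **Here:** coordinate feedback and growing $K$. |
| Audibert et al. (2014) | Optimal dependence on $K$ for linear rewards. **Here:** nonlinear rewards, for which lifting their bound loses powers of $K$. |

## 2 Problem Setup and Background

### 2.1 Polynomial semi-bandits

An oblivious adversary fixes $v_1,\dots,v_T\in[0,1]^N$. In round $t$ the learner picks a $K$-set $S_t$, sees $(v_{t,i})_{i\in S_t}$, and earns $g(\sum_{i\in S_t}v_{t,i})$. Write $\mathfrak R(g)$ for the minimax expected regret against the best fixed $K$-set, and $\bar v_t(S)$ for the mean of $v_t$ on $S$. Throughout, $2\le d\le K\le N/2$ and
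$$G(y)=\sum_{j=1}^d\beta_jy^j,\qquad \beta_j\ge0,\qquad\sum_j\beta_j=1.$$
The convex link is $g^+_\beta(z)=G(z/K)$, and its concave reflection is $g^-_\beta(z)=1-G(1-z/K)$.

### 2.2 Fixed-size benchmark

Put
$$n=N/K,\qquad m=N/K^2,\qquad \psi_j=\min\{T,\sqrt{n^jT}\},\qquad F_\beta=\sum_j\beta_j\psi_j .$$
Since $n^j\le\binom Nj/\binom Kj\le(en)^j$, the order-resolved form of Theorem 3 in Anonymous (2027) gives
$$c_dK^{-d}F_\beta\le\mathfrak R(g_\beta^\pm)\le C_d\sqrt{K\log N}\,F_\beta .$$
Our proofs do not use this result.

### 2.3 Notation

Let $\ell=\log N$, $\bar\beta_j=\sum_{i\ge j}\beta_i$ and $\kappa=\bar\beta_2$. Positive constants $c,C$ depend only on $d$, and a tilde hides a factor $C\ell^C$. The *large regime* is
$$N\ge K^C,\qquad K\ge\ell^6,\qquad T\le N^{2d},$$
with $C$ sufficiently large. There, "with high probability" means that the failure probability is below any prescribed inverse power of $N$. All quantities are polynomially bounded, so such failures contribute negligibly to expectations. Theorems 2, 4 and 5 also allow $\sum_j\beta_j<1$. Other notation is local to each appendix.

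## 3 Convexity Makes Exploration Costly

### 3.1 Hiding an interaction among blocks

Divide the arms into blocks of about $K/j$ identical arms, and hide a parity among $j$ blocks. A profitable action tests $O(1)$ of the roughly $n^j$ candidates. A spread action tests about $K^j$ candidates at a cost of order $\kappa$.

**Theorem 1 (Block lower bound).** *For every $\beta$, $T$ and $N\ge2K$,*
$$\mathfrak R(g_\beta^+)\ge c\Big[\psi_1+\sum_{j=2}^d\min\big\{\bar\beta_j\psi_j,\ (\kappa\bar\beta_j^2m^j)^{1/3}T^{2/3}\big\}\Big].$$

Appendix A gives the proof. Because $\kappa\ge\bar\beta_j$, the $j$-th summand is always at least $K^{-j/3}\bar\beta_j\psi_j$. It equals $\bar\beta_j\psi_j$ whenever $T$ lies outside the window
$$\mathcal W_j=\big(m^j,\ (NK)^j\big).$$

### 3.2 Hiding the best pool at order two

For quadratic links, give every block a hidden pool of weakly correlated arms. One pool is better because its members align with an unknown direction in a known feature space. A sample much smaller than the feature dimension cannot reveal this alignment. Define
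$$\varphi_2=\min\{T,\ m^{1/2}T^{3/4},\ n\sqrt T\}.$$

**Theorem 2 (Quadratic lower bound).** *In the large regime, if $G$ is quadratic, $\beta_2\ge1/4$ and $T\in\mathcal W_2$, then $\mathfrak R(g^+_\beta)\ge c\varphi_2/\ell^7$.*

Appendix B proves this by reducing the policy to a shallow decision tree.

## 4 Targeted Exploration and Matching Rates

### 4.1 Three upper bounds

The first bound applies the method of Audibert et al. (2014) to tuples of arms.

**Proposition 3 (Lifted bound).** *For all parameters, $\mathfrak R(g^\pm_\beta)\le3F_\beta$.*

The other two improve on it inside the windows. Let $\Lambda=\exp(C\log^2K/\log N)$, which is bounded when $\log N\ge\log^2K$.

**Theorem 4 (Orders three and above).** *In the large regime, let $G$ have degree $j\ge3$ and let $K^{-j}\le\varepsilon\le1$. Then*
$$\mathfrak R(g^+_\beta)\le\widetilde O\big(\Lambda\beta_j\varepsilon T+m^j/\varepsilon^2+K^{-5j}T\big).$$
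*The factor $\Lambda$ is absent when $j\ge4$.*

**Theorem 5 (Order two).** *In the large regime, if $G$ has degree at most two and $m^2\le T\le N^2$, then $\mathfrak R(g^+_\beta)\le\widetilde O(m^{1/2}T^{3/4})$.*

Appendix C proves the first two bounds, and Appendix D proves the third.

### 4.2 A matching law for growing actions

For $j\ge3$, define
$$\varphi_j=\min\big\{\beta_jT,\ (\beta_j^2m^j)^{1/3}T^{2/3},\ \beta_j\sqrt{n^jT}\big\},\qquad \Phi_\beta=\sum_{j=2}^d\varphi_j .$$

**Theorem 6 (Minimax law uniform in the action size).** *Suppose $N\ge K^C$ and $\beta_1\le1/2$. For every $T$,*
$$\ell^{-C}\,\Phi_\beta\ \le\ \mathfrak R(g_\beta^+)\ \le\ \ell^{C}\Lambda\,\Phi_\beta .$$
*The factor $\Lambda$ is needed only if $\beta_3>0$ and $T\in\mathcal W_3$. Hence $\mathfrak R(g_\beta^+)=\widetilde\Theta(\Phi_\beta)$ at all horizons if either $\beta_3=0$ or $\log N\ge\log^2K$.*

*Proof.* For the lower bound, Theorem 1 gives $c\varphi_j$ for $j\ge3$, since $\kappa\ge1/2$. It also gives $\widetilde\Omega(\varphi_2)$ if $T\notin\mathcal W_2$ or $K<\ell^6$. In the remaining case $T\le m^3$, so it gives $\mathfrak R\ge c\bar\beta_3T$. This suffices if $\bar\beta_3\ge1/4$. Otherwise $\beta_2\ge1/4$. The quadratic truncation of $G$ then has regret at most $\mathfrak R+\bar\beta_3T\le C\mathfrak R$, and Theorem 2 applies to it.

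For the upper bound, note that $F_\beta\le K^d\Phi_\beta$. Proposition 3 therefore suffices if $K<\ell^6$. It also suffices if $\varphi_2=\psi_2$ and $\varphi_j=\beta_j\psi_j$ for all $j\ge3$.

Suppose the equality at order $j$ fails. Then $T\in\mathcal W_j$, so $T\le m^{j+1}$. Discarding the orders above $j$ costs at most $\sum_{i>j}\beta_iT=\sum_{i>j}\varphi_i$. If $j=2$, then $m^2<T<N^2$ and Theorem 5 applies. If $j\ge3$, then $m^j/\beta_j<T<(NK)^j$. Take $\varepsilon=(m^j/(\beta_jT))^{1/3}\in[K^{-j},1]$ in Theorem 4. Both $\beta_j\varepsilon T$ and $m^j/\varepsilon^2$ equal $\varphi_j$, and the last term is smaller because $\beta_j>K^{-3j}$. ∎

Theorem 1 and Proposition 3 also give a statement with no extra condition on $N$ or $\beta$.

**Corollary 7 (Outside the windows).** *For every $\beta$ and $N\ge2K$, we have $cK^{-d/3}F_\beta\le\mathfrak R(g_\beta^+)\le3F_\beta$. If $T\notin\mathcal W_2\cup\dots\cup\mathcal W_d$, then $cF_\beta\le\mathfrak R(g_\beta^+)\le3F_\beta$.*

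## 5 A Convex–Concave Separation

Under a concave link, spreading an action costs almost nothing.

**Proposition 8 (Concave links).** *For all parameters, $\mathfrak R(g_\beta^-)\le C(\sqrt{nT}+T/K)$.*

Appendix E gives the proof. Take $\beta_1\le1/2$, $N\ge K^5$ and $T=\lfloor m^2\rfloor$. Then $\mathfrak R(g^+_\beta)=\Theta(T)$ by Corollary 7, while $\mathfrak R(g^-_\beta)=O(T/K)$. No single law can describe both families uniformly in $K$.

## 6 Scope and Limitations

Inside the windows, the matching law requires $N\ge K^C$ and $\beta_1\le1/2$. For smaller $N$ or a nearly linear link, a gap remains there. The cubic window retains the factor $\Lambda$ when $N$ is only polynomial in $K$. We do not determine the full rate for concave links. Degree-dependent constants and exponents are not optimized, the policies are not computationally efficient, and Theorems 4 and 5 rely on obliviousness.

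## A Proof of the Block Lower Bound

Fix a policy with worst-case regret $R$. Each random environment below is a mixture of oblivious sequences. Thus $R$ bounds the expected sum of $\operatorname{gap}(S_t)$, the shortfall of the action's mean reward from the best mean reward.

### A.1 The linear term

Call each arm good independently with probability $p=1/(4n)$. Values are independent Bernoulli variables, with mean $1/2+\eta$ on good arms and $1/2$ elsewhere, where $\eta\le1/4$. We have $G(y+1/K)-G(y)\ge(y+1/K)^{d-1}/K$. By Jensen's inequality, each additional good arm in an action raises its mean reward by at least $c\eta/K$.

If there are $X$ good arms, then $(X-K)_+\le X(X-1)/(2K)$ gives $\mathbb E\min\{X,K\}\ge\frac78pN$.

Let $\nu_i$ be the expected number of plays of arm $i$ given that it is not good, so $\sum_i\nu_i\le\frac87KT$. Given that it is good, the chain rule and Pinsker's inequality bound this expectation by $\nu_i+C\eta T\sqrt{\nu_i}$. The expected number of plays of good arms is therefore at most $pNT(\frac47+C\eta\sqrt{T/n})$. Taking $\eta=c\min\{1,\sqrt{n/T}\}$ yields $R\ge c\psi_1$.

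### A.2 The cost of meeting many blocks

Fix $j\ge2$ with $\bar\beta_j>0$. If $n$ is bounded by a constant, then $\psi_j\le C\psi_1$, so assume $n$ is large.

Partition the arms into blocks of size $b$, with at most one smaller block. Take $b=\lceil K/j\rceil$ if $K\ge2j^2$, and $b=1$ otherwise. In each round, all arms of block $a$ have value $(1+\sigma_a)/2$. Under the null, the signs $\sigma_a$ are independent and fair.

Let $w_a$ be the fraction of $S$ in block $a$, and let $r$ be the number of blocks that $S$ meets. The reward is $\sum_lc_lZ^l$, where
$$Z=\tfrac12\sum_aw_a\sigma_a,\qquad c_l=G^{(l)}(1/2)/l!\asymp\bar\beta_l\quad(l\ge1).$$

Suppose $K\ge2j^2$. The vertices of $\{0\le w_a\le b/K,\ \sum_aw_a=1\}$ are the permutations of one decreasing vector $w^*$. It has $j$ nonzero entries, each at least $1/(2j)$. Odd moments of $Z$ vanish. Even moments are convex and symmetric in $w$, so $w^*$ maximizes all of them. Sorting $w$ decreasingly and summing by parts gives
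$$\|w^*\|^2-\|w\|^2\ge\langle w^*,w^*-w\rangle\ge w_j^*\sum_{a>j}w_a\ge\frac{r-j}{2jK}.$$
The second moment alone therefore gives $\operatorname{gap}(S)\ge c\kappa(r-j)/K$ under the null. Hence
$$\binom rj\le C+CK^j\operatorname{gap}(S)/\kappa. \tag{1}$$
If $K<2j^2$, then (1) is trivial and every action is optimal under the null.

### A.3 Change of measure

There are $M\ge cn^j$ sets $A$ of $j$ full blocks. Alternative $A$ gives the signs density $1+\eta\prod_{a\in A}\sigma_a$, with $\eta\le1/2$.

Expand $Z^l$. All contributions to the change in mean reward are nonnegative, and each nonzero one contains every index of $A$. The change therefore lies between $c\eta\bar\beta_j\prod_{a\in A}w_a$ and $C\eta\bar\beta_j\prod_{a\in A}w_a$. Some null-optimal action has $\prod_{a\in A}w_a\ge c$. With $X_A=\sum_t\prod_{a\in A}w_a(S_t)$, we obtain
$$R\ge\eta\bar\beta_j(cT-C\,\mathbb E_AX_A),\qquad\sum_AX_A\le T. \tag{2}$$

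A round contributes at most $\eta^2$ to $\mathrm{KL}(\mathbb P_0\|\mathbb P_A)$, and contributes nothing unless its action meets every block of $A$. By (1), the average divergence over $A$ is at most $C\eta^2\big(T/n^j+R/(\kappa m^j)\big)$. Choose
$$\eta=c\min\big\{1,\sqrt{n^j/T},\sqrt{\kappa m^j/R}\big\}.$$
By Pinsker's inequality, the average of $\mathbb E_AX_A/T$ is at most $1/M$ plus an arbitrarily small constant. Thus (2) gives $R\ge c\eta\bar\beta_jT$. Solving for $R$ gives the $j$-th summand of Theorem 1, and averaging the $d$ bounds completes the proof. ∎

## B Proof of the Quadratic Lower Bound

### B.1 The instance

With $c_1$ a small constant, set
$$\rho=\frac{\varphi_2}{\ell^6T},\qquad h=\Big\lfloor\min\Big\{\frac K8,\frac1{10\rho}\Big\}\Big\rfloor,\qquad D=\lfloor h/\ell\rfloor,\qquad\gamma=\frac{c_1\rho D}{\ell}.$$
Then $D\ge c\ell^5$. Terms written $o(1)$ vanish uniformly as $N\to\infty$; they include $\rho$, $1/h$ and $\gamma$.

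Let $s=\lfloor K/(4h)\rfloor$, $\theta_0=sh/K\in[1/8,1/4]$ and $\alpha=1-\theta_0$. Form $J=\lfloor n/4\rfloor$ *blocks* of $\alpha K$ arms and $\lceil8.2Jh\rceil$ *cells* of $s$ arms. The remaining arms are spare.

Each cell $i$ independently receives a uniform feature $f_i\in\{\pm1\}^D$, a uniform label in $[2J]$, and a fair sign $y_i$. The *pool* $\mathcal P_a$ of block $a\in[J]$ consists of the cells with label $a$ and $y_i=1$. This defines the null.

Alternative $A\in[J]$ draws $\zeta\sim\mathcal N(0,I_D)$ and changes only the signs of cells labelled $A$, to
$$y_i=\chi(z_i),\qquad z_i=\langle f_i,\zeta\rangle/\sqrt D,\qquad\chi(z)=\operatorname{sign}(|z|-q).$$
Here $q=0.674\ldots$ is the median of $|\mathcal N(0,1)|$. With high probability, each label is used at most $5h$ times.

Given the instance, rounds are independent. Values are $1/2+x/4$, where $x$ has one of three equally likely forms and $\xi$ is a fair sign.

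1. Arms in cells receive $5\xi/4$, and all others receive $\xi$.
2. For one uniform $r\in[D]$, cell $i$ receives $\sqrt\gamma\,\xi f_i(r)$. Other arms receive zero.
3. Cells receive independent fair signs $x_i$. Blocks receive conditionally independent signs $\sigma_a$ with means $\rho\sum_{i\in\mathcal P_a}x_i$. Spare arms receive zero.

In the negligible event $|\mathcal P_a|>5h$, make $\sigma_a$ fair.

Let $w_a$ and $\omega_i$ be the fractions of $S$ in block $a$ and cell $i$, and let $\theta=\sum_i\omega_i$. All coordinates of $x$ have mean zero. The mean reward is therefore a constant plus $\beta_2(I+E)/48$, where
$$I=\sum_aw_a^2+\frac\theta2+\frac{\theta^2}{16},\qquad E=2\rho\sum_aw_a\,\omega(\mathcal P_a)+\sum_i\omega_i^2+\frac\gamma D\Big\|\sum_i\omega_if_i\Big\|^2 .$$

For a $D\times r$ matrix of independent fair signs, all singular values are within $C(\sqrt r+t)$ of $\sqrt D$, except with probability $2e^{-t^2}$ (Vershynin, 2018, Theorem 4.6.1). By a union bound, with high probability,
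$$\text{any $r$ features form a matrix with singular values within $C\sqrt{r\ell}$ of $\sqrt D$.} \tag{3}$$

### B.2 Reward gaps

**Lemma 9.** *(a) With high probability, every action $S$ meets at most $1+CK\operatorname{gap}(S)$ blocks. (b) Under alternative $A$, with probability $1-o(1)$, every action missing block $A$ has gap at least $c\rho/\ell$.*

*Proof.* Call an action *pure* if it consists of one whole block and $\theta_0K$ cell arms. Let $I^*$ be the common value of $I$ on pure actions.

For any $S$, put $u=\max_aw_a$ and $z=1-u-\theta$. Then $\sum_aw_a^2\le u^2+z\min\{u,z\}$. The slope of $\theta/2+\theta^2/16$ lies in $[1/2,5/8]$, and $\alpha\ge3/4$. Therefore
$$I^*-I\ge\frac{\alpha-u}8+z\Big(\frac12-\min\{u,z\}\Big)\ge c(\alpha-u+z).$$
For the last step, either $z\le3/8$ or $\alpha-u>1/8$.

Swapping at most $K(\alpha-u+z)$ arms turns $S$ into a pure action on a block of maximal weight. This changes $E$ by $o(1)(\alpha-u+z)$, so it improves the mean reward by at least $c(\alpha-u+z)$. Since $S$ meets at most $1+Kz$ blocks, (a) follows. For (b), it now suffices to compare pure actions.

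Consider $a\ne A$. With high probability, $|\mathcal P_a|=(2.05+o(1))h$. Every unit vector $e$ satisfies $\mathbb E\langle f_i,e\rangle_+\le1/2$. Symmetrization, contraction, and concentration for convex Lipschitz functions of signs give, with high probability,
$$\sup_{\|e\|=1}\sum_{i\in\mathcal P_a}\langle f_i,e\rangle_+\le\frac{|\mathcal P_a|}2+C\sqrt{h(D+\ell)}\le1.1h .$$

For a pure action on block $a$, let $\bar\omega=\omega/\theta_0$, so $\bar\omega_i\le1/h$. Let $b$ be the mass of $\bar\omega$ outside $\mathcal P_a$. That part of $\bar\omega$ is a convex combination of vectors with support size at most $h$ and squared norm at most $b/h$. By (3),
$$\Big\|\sum_i\bar\omega_if_i\Big\|^2\le(1.1+C\sqrt{b\ell})^2\le1.3+Cb\ell .$$
The first term of $E$ equals $2\rho\alpha\theta_0(1-b)$. For small $c_1$, its decrease in $b$ absorbs the contribution of $Cb\ell$. Hence
$$E\le2\rho\alpha\theta_0+\theta_0^2/h+1.3\,\gamma\theta_0^2/D. \tag{4}$$

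Now consider $A$. With probability $1-o(1)$, we have $\|\zeta\|=(1+o(1))\sqrt D$ and $\|\zeta\|_\infty=o(\sqrt D)$. Given such a $\zeta$, the $z_i$ are independent and asymptotically standard normal, with bounded variance. With probability $1-o(1)$, therefore, $(1.025+o(1))h$ cells have label $A$ and $z_i>q$, and the first $h$ of them have mean $z_i$ equal to $1.27\ldots+o(1)$. These cells lie in $\mathcal P_A$, and their mean feature has norm at least $1.2$.

Together with block $A$, they attain at least the right side of (4) with $1.44$ in place of $1.3$. The difference is at least $c\gamma/D\ge c\rho/\ell$. ∎

### B.3 Few signs reveal almost nothing

Theorem 1.8 of Sherstov et al. (2020) states that a depth-$k$ decision tree $\mathcal T:\{\pm1\}^N\to\{0,1\}$ has Fourier coefficients satisfying
$$\sum_{|U|=r}|\widehat{\mathcal T}(U)|\le C^r\sqrt{\tbinom kr(1+\log_2N)^{r-1}}\qquad(r\ge1). \tag{5}$$

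**Lemma 10.** *Fix features satisfying (3), and let $k=\lceil D/\ell^3\rceil$. A depth-$k$ tree distinguishes $(\chi(z_i))_i$ from independent fair signs with advantage $o(1)$.*

*Proof.* For $|U|=r\le k$, the covariance of $z_U$ is $I_r+H$. Here $H$ has zero diagonal and norm at most $\delta=C\sqrt{r\ell/D}$.

Let $\phi(t)$ be the integral of $\prod_{i\in U}\chi(z_i)$ against the Gaussian density with covariance $I_r+tH$. The formula is analytic for complex $|t|\le1/(2\delta)$. On that disc, each eigenvalue $\lambda$ of $I_r+tH$ satisfies $|\lambda|\ge1/2$ and $\operatorname{Re}(1/\lambda)\ge2/3$. Integrating the modulus of the density gives $|\phi(t)|\le3^{r/2}$.

Differentiating the density in $t$ applies the operator $\sum_{i<i'}H_{ii'}\partial_i\partial_{i'}$. After fewer than $r$ applications, every term has a variable differentiated at most once. Since $\chi$ is orthogonal to $1$ and $z$ under the standard Gaussian, $\phi$ has a zero of order at least $r$ at the origin. The Schwarz lemma gives $|\phi(1)|\le(4\delta)^r$.

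By (5) and $\binom kr\le(ek/r)^r$, the advantage is at most $\sum_{r\ge1}(Ck\ell^2/D)^{r/2}=o(1)$. ∎

### B.4 From a policy to a decision tree

Suppose a policy has worst-case regret $R\le c_0\rho T/\ell$. Let $T_a$ count the rounds whose action meets block $a$. Lemma 9(a) gives $\sum_a\mathbb E_0T_a\le T(1+K\rho)$. Some block $A$ therefore satisfies
$$\mathbb P_0(T_A>\bar T)\le1/\ell,\qquad\bar T:=\ell T(1+K\rho)/J\le T/2 .$$
We show that $\mathbb P_A(T_A>\bar T)=o(1)$. Lemma 9(b) then forces $R\ge c\rho T/\ell$. This is a contradiction for small $c_0$, and proves Theorem 2.

Stop the policy as soon as $T_A>\bar T$. Condition on the features, and on the identities, labels and signs of all cells labelled in $[J]\setminus\{A\}$. Call the other cells *free*. Each has label $A$ independently with probability $p=1/(J+1)$. Under the alternative, we may set $y_i=\chi(z_i)$ for all free cells. Call the cells of $\mathcal P_A$ *members*.

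Membership affects observations only in type-3 rounds that meet block $A$. In such a round, the products $\pi_i=\sigma_Ax_i$ over observed free cells have density
$$1+\rho\sum_{\text{observed members }i}\pi_i . \tag{6}$$
They are independent of $\sigma_A$ and of the values of the other blocks and cells. Fix $y$, and approximate this experiment in two steps.

*Coin model.* Give each free cell $t_0=\lfloor(\rho\ell)^{-2}\rfloor$ independent signs, called coins. They have mean $2\rho$ for members and mean zero otherwise. Once a cell has used all its coins it is *exposed*, and its membership is looked up.

To simulate a round, first draw the products of the observed exposed cells from their marginal under (6). Let $\mu\in[1/2,3/2]$ be the value of that marginal density. Each observed unexposed cell uses its next coin. It outputs that coin with probability $1/(2\mu)$, and a fair sign otherwise.

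With one unexposed member $i$, the joint density is $\mu(1+\rho\pi_i/\mu)$, which equals (6). The simulation is thus exact until such a round contains two unexposed members. Call that event a *collision*.

*Marked model.* Make all coins fair. Let $L_i$ be the product of $1+2\rho\,c$ over the coins $c$ of cell $i$. Mark the cell with probability $p\min\{L_i,2\}$, and declare it a member if it is marked and $y_i=1$.

By Hoeffding's inequality, $L_i\le2$ except with probability $e^{-c\ell^2}$ under either coin law. Compare the joint law of one cell's membership and coins in the two models. The laws are identical if $y_i=-1$. If $y_i=1$, their member parts agree on $\{L_i\le2\}$, and their nonmember parts have ratio $1+O(p)$. The squared Hellinger distance is therefore $O(p^2)$ per cell, and $O(Np^2)=o(1)$ in total.

In the marked model, the marks of unexposed cells are independent given the coins and the history. Each has probability at most $2p$. A collision thus has probability at most $4\bar TK^2p^2=o(1)$.

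The sign $y_i$ is consulted only when a marked cell is exposed. At most $K\bar T/t_0$ cells are exposed, so the expected number of consultations is at most
$$\frac{2pK\bar T}{t_0}\le\frac{C\ell^3K\rho^2T(1+K\rho)}{n^2}\le C\ell^4D\Big(\frac{\rho^2T}{n^2}+\frac{\rho^4T}{m^2}\Big)\le\frac{CD}{\ell^8}.$$
The middle step uses $D\ge cK/(\ell(1+K\rho))$, and the last uses the definition of $\rho$.

By Markov's inequality, stopping after $k$ consultations changes the experiment with probability $o(1)$. With all randomness except $y$ fixed, the indicator of $T_A>\bar T$ is then a depth-$k$ decision tree in $y$. All approximations were uniform in $y$, so Lemma 10 gives the claim. ∎

## C Proofs for the Lifted and Higher-Order Upper Bounds

### C.1 Proof of Proposition 3

Discard each order with $n^j>T$, at cost $\beta_jT$. For each remaining order with $\beta_j>0$, introduce a coordinate for every $\mathbf i\in[N]^j$, with weight $c_{\mathbf i}=\beta_jK^{-j}$. Action $S$ selects the coordinates in $S^j$. Up to a constant, its loss is $\sum c_{\mathbf i}\lambda_{\mathbf i}$ over those coordinates. Here $\lambda_{\mathbf i}$ is $1-\prod_av_{i_a}$ for $g^+_\beta$ and $\prod_a(1-v_{i_a})$ for $g^-_\beta$.

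Run follow-the-regularized-leader over the polytope of inclusion probabilities $q$. Use regularizer $-\frac2\eta\sum c_{\mathbf i}\sqrt{q_{\mathbf i}}$ and estimates $\hat\lambda_{\mathbf i}=\lambda_{\mathbf i}\mathbf 1\{\mathbf i\text{ selected}\}/q_{\mathbf i}$. By Cauchy–Schwarz,
$$\sum c_{\mathbf i}\sqrt{q_{\mathbf i}}\le W:=\sum_{j:\,n^j\le T}\beta_jn^{j/2}.$$
The penalty term is thus at most $2W/\eta$. For $\hat\lambda,q'\ge0$,
$$\hat\lambda(q-q')-\frac{(\sqrt{q'}-\sqrt q)^2}{\eta\sqrt q}\le\eta q^{3/2}\hat\lambda^2,$$
so the expected stability term is at most $\eta W$ per round. Taking $\eta=\sqrt{2/T}$ gives regret $2\sqrt{2T}\,W$. ∎

### C.2 Queries within an epoch

Both remaining policies split time into $L$ epochs of length $\lfloor T/L\rfloor$. The fewer than $L$ leftover rounds are negligible.

A *query* is a set of at most $K'=\lfloor K/\ell^2\rfloor$ arms, chosen at the start of an epoch. Its answer is their values at an independent uniform round of that epoch. If there are no more queries than rounds, then with high probability no round receives more than $\ell^2$ queries. All can then be answered, at regret at most one each. We therefore analyze policies as if every query were answered.

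To *read* a set at precision $\rho$, query it $\lceil\ell^2/\rho^2\rceil$ times. With high probability, this gives the epoch average of each of its monomials of degree at most $d$ within $\rho$. In the analysis we replace any inaccurate reading by the truth, which changes the process with negligible probability.

### C.3 The policy for Theorem 4

Set
$$\eta=K^{-5j},\qquad L=K^{12j},\qquad P=K^{30j},\qquad h=\lfloor\ell/(90\log P)\rfloor\ge1 .$$
For a $j$-set $U$, let $M_e(U)$ be the average of $\prod_{i\in U}v_{t,i}$ over epoch $e$.

Let $\mathcal N$ consist of all averages of $\lceil C\ell/\eta^2\rceil$ arrays $U\mapsto\prod_{i\in U}x_i$ with $x\in\{0,1\}^N$. Sample rounds of the epoch and round their coordinates independently. Hoeffding's inequality shows that some member of $\mathcal N$ is uniformly within $\eta$ of $M_e$.

The policy maintains a set of *hubs* and a graph $\Gamma$ on the arms, both initially empty. It also maintains an exponential-weights distribution $p_e$ over actions, from which it plays in rounds without queries. Each epoch has five steps.

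1. **Fit.** Read each $j$-set independently with probability $1/P$, at precision $\eta$. Choose $\hat M_e\in\mathcal N$ within $2\eta$ of these readings. Write $\Delta_e=|M_e-\hat M_e|$.
2. **Find hubs.** Read each $j$-set independently with probability $P^{-4}$, at precision $\eta$. If the reading differs from $\hat M_e$ by more than $4\eta$, its vertices become hubs permanently.
3. **Search.** For each $\rho\in\{\varepsilon,2\varepsilon,4\varepsilon,\dots\}\cap(0,1]$, let $\pi_\rho=\rho^2/(\varepsilon^2K^jL)$. Read $\lceil C\pi_\rho(N/K')^j\rceil$ independent uniform $K'$-sets at precision $\rho/4$.
4. **Watch.** Read all $(j-1)$-sets and all *watched* $j$-sets at precision $\eta$. A set is watched if, at the start of the epoch, it contains a hub, or contains two vertices within distance $14h$ in $\Gamma$, or has inclusion probability at least $N^{-2}$ under $p_e$.
5. **Flag.** A hub-free $j$-set read at precision $\rho'$ in Step 3 or 4 is *flagged* if its reading differs from $\hat M_e$ by more than $\rho'+5\eta$. Add all its pairs to $\Gamma$.

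To update the weights, expand each action's average reward into monomials. Use the Step 4 readings where available, and $\hat M_e$ elsewhere.

**Number of queries.** An array with more than $NP^2$ errors exceeding $3\eta$ survives Step 1 with probability at most $\exp(-NP)$. Since $\log|\mathcal N|\le NP/2$, with high probability
$$\#\{U:\Delta_e(U)>3\eta\}\le NP^2. \tag{7}$$

With high probability, Step 2 then creates at most $2jLN/P^2\le N/P$ hubs in total. It also makes a hub of every vertex lying in more than $P^5$ sets with $\Delta_e>5\eta$. Flagged sets have $\Delta_e>5\eta$, so $\Gamma$ has maximum degree at most $jLP^5\le P^6$. At most $2NP^{84h}\le N^2/P$ pairs are therefore within distance $14h$.

At most $K^jN^2$ sets have inclusion probability at least $N^{-2}$. Since $j\ge3$, Steps 1, 2 and 4 read $O(N^j/P)$ sets per epoch, using $\widetilde O(m^j/L)$ queries. Step 3 uses $\widetilde O(m^j/(\varepsilon^2L))$ queries. The total is $\widetilde O(m^j/\varepsilon^2)$. If an epoch is too short for its queries, this quantity is at least $T$ and the theorem is trivial.

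**Estimation error.** The estimated average reward of $S$ has error at most
$$\eta+\beta_j\,j!\,K^{-j}\sum_{U\subseteq S\text{ unwatched}}\Delta_e(U). \tag{8}$$
By (7) and the last watching rule, its mean under $p_e$ is at most $4\eta+NP^2/N^2\le5\eta$. Exponential weights loses $O(\sqrt{K\ell/L})=O(\eta)$ per round on the estimates. It remains to bound (8) for the fixed comparator $S$.

### C.4 Few exceptions escape the watch list

Steps 1 and 2 do not depend on the other steps, so condition on them in all epochs. Fix a search level $\rho$, and write $\delta=\varepsilon/\rho$ and $\pi=\pi_\rho=1/(\delta^2K^jL)$.

Let $H_e$ consist of the $j$-sets $U\subseteq S$ with $\Delta_e(U)>\rho$ that contain no hub at the end of epoch $e$. These families are now deterministic. A member is flagged whenever it is watched or is *hit*, meaning contained in a search set of level $\rho$.

A uniform $K'$-set meets $S$ in exactly a given $j$-set with probability at least $c(K'/N)^j$. These events are disjoint for different $j$-sets, and $\pi K^j\le1/2$. Hence
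$$\Pr(\text{at least one of $b$ specified members of $H_e$ is hit})\ge\pi b. \tag{9}$$

**Lemma 11 (Covering).** *The expected number of pairs $(e,U)$ with $U\in H_e$ unwatched is at most $C\Lambda\delta LK^j$. The factor $\Lambda$ is absent when $j\ge4$.*

*Proof.* A vertex pair is *active* in epoch $e$ if it lies in at least $\delta K^{j-2}$ members of $H_e$. Members containing an inactive pair number at most $\delta LK^j$ over all epochs. Call the other members *regular*.

A vertex $x$ becomes permanently *anchored* in epoch $e$ if some member of $H_e$ contains $x$ and an active pair $\{a,b\}\not\ni x$ that is an edge of $\Gamma$ at the start of the epoch.

*Regular members with an unanchored vertex.* Fix $x$. Let $\mathcal L_e$ be the set of active pairs, not containing $x$, that lie together with $x$ in a member of $H_e$. Put $X_e=\sum_{e'\le e}|\mathcal L_{e'}|$.

Among the appearances counted by $X_e$, at least $X_e-K^2$ are followed by another appearance of the same pair by epoch $e$. If a member containing the pair is hit at one of them, then $x$ is anchored by the end of epoch $e$. Any $b$ active pairs lie in at least $b\delta K^{j-2}/j^2$ distinct members. By (9) and independence across epochs,
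$$\Pr(x\text{ is unanchored after epoch }e)\le\exp\Big(-\frac{X_e-K^2}{j^2\delta K^2L}\Big).$$
Use $X_{e-1}\ge X_e-K^2$ and compare the sum with an integral:
$$\mathbb E\sum_e|\mathcal L_e|\,\mathbf 1\{x\text{ is unanchored at the start of }e\}\le2K^2+j^2\delta K^2L .$$
At most $K^{j-3}|\mathcal L_e|$ regular members contain $x$. Summing over $x\in S$ and using $\delta L\ge1$ bounds this class by $C\delta LK^j$.

*Anchored vertices lie near few centers.* Suppose an active pair $\{a,b\}$ is already an edge. All members of $H_e$ containing it are watched, hence flagged. The set $V$ of their other vertices becomes adjacent to $a$. Moreover $|V|\ge K/k$, where $k=\delta^{-1/(j-2)}$.

Process these sets in time order. Keep $V$, and call $a$ a *center*, if $V$ is disjoint from all previously kept sets. There are at most $\min\{k,K\}$ centers. Each $V$ is kept or meets a kept set, so every anchored vertex is within distance three of a center. Assign it such a center when it becomes anchored.

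*Members whose vertices are all anchored.* Let $Y_e$ count the unwatched members of $H_e$ whose vertices are all anchored at the start of epoch $e$. Given the past, one is hit with probability at least $\pi Y_e$. When this happens, choose two vertices of one such member and join their centers in an auxiliary graph.

Joined centers are thereafter within distance seven in $\Gamma$. The two chosen vertices were at distance greater than $14h$, so their centers were at auxiliary distance at least $2h$. The auxiliary graph is therefore simple and has no cycle of length at most $2h$.

For $j\ge4$, it has at most $k^2\le1/\delta$ edges. For $j=3$, use the Moore bound: such a graph on $v$ vertices has at most $v^{1+1/h}+v$ edges. This is at most $2K^{1/h}/\delta\le2\Lambda/\delta$. Since $\pi\,\mathbb E\sum_eY_e$ is at most the expected number of edges, the lemma follows. ∎

At most $K$ epochs create a hub in $S$, and they contribute $O(\eta T)$ regret. In every other epoch, unwatched subsets of $S$ remain hub-free. Apply Lemma 11 to each term of
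$$\Delta_e\le\varepsilon+\sum_\rho\rho\,\mathbf 1\{\Delta_e>\rho\}.$$
There are $O(\ell)$ levels, so the expected average of (8) over epochs is $O(\eta+\Lambda\beta_j\varepsilon\ell)$. Adding the query cost proves Theorem 4. ∎

## D Proof of the Quadratic Upper Bound

### D.1 Seeds and tangent rewards

Let $\varepsilon$ be the least power of $1/4$ that is at least $\ell^C(m^2/T)^{1/4}$. We may assume $\varepsilon\le1/4$, since otherwise the theorem is trivial. Also $\varepsilon\ge1/K$. Put $k=1/\varepsilon$, and use $L=k^2$ epochs.

Draw independent lists $R_1,\dots,R_k$, each of $\lceil n\ell^2\rceil$ independent uniform arms. A *seed* is an element $u\in R_1\times\dots\times R_k$. There are at most $N^k$ seeds. With $y_t(u)=\frac1k\sum_av_{t,u_a}$, define the *tangent reward* of $(u,S)$ as
$$G'(y_t(u))\,\bar v_t(S)-\beta_2y_t(u)^2=G(\bar v_t(S))-\beta_2\big(\bar v_t(S)-y_t(u)\big)^2 .$$
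It never exceeds the true reward. Let $V_e(u)\in[-1,1]$ be the maximum over $S$ of its average in epoch $e$.

With high probability, every list meets the comparator $S^*$. The first hits in the lists are independent and uniform on $S^*$. They form a seed $u^*$ with $\mathbb E(\bar v_t(S^*)-y_t(u^*))^2\le\varepsilon$. It therefore suffices to compete with $\sum_eV_e(u^*)$.

### D.2 Estimating the value of every seed

**Lemma 12.** *For dyadic $\sigma\in[\varepsilon,1]$, one random collection of $\widetilde O(m^2/\sigma^2)$ queries yields, for each seed $u$, an estimate $W_\sigma(u)$ with $\mathbb E(W_\sigma(u)-V_e(u))^2\le C\sigma^2$.*

*Proof.* Split each list into $\widetilde O(m)$ pieces of at most $b=\lfloor K'/2\rfloor$ arms. Choose two independent uniform list indices, and query all unions of a piece from each. For every seed, this gives a bounded unbiased sample of the epoch average of $y_t(u)^2$. Repeating $\sigma^{-2}$ times estimates that term within budget.

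Fix $u$, and let $a_i\in[0,2]$ be the epoch average of $G'(y_t(u))v_{t,i}$. The remaining term is the mean of the $K$ largest $a_i$. It equals
$$\min_\lambda\Psi(\lambda),\qquad\Psi(\lambda)=\lambda+\frac1K\sum_{i=1}^N(a_i-\lambda)_+ .$$
The minimum is attained at the $K$-th largest value $\lambda^*$.

A *batch* consists of $b$ independent uniform arms. Choose a uniform list, and query the batch together with each of its pieces. Since $G'$ is affine, this gives a bounded unbiased sample of $a_i$ for every seed and every $i$ in the batch. Averaging and shifting downward gives estimates $\hat a_i^\rho\in[a_i-\rho,a_i]$ with high probability, using $\widetilde O(m/\rho^2)$ queries.

*Locating the threshold.* Obtain $\hat a_i^\sigma+\sigma$ for $Q=\lceil n\ell^2\rceil$ uniform arms, which fill $\widetilde O(m)$ batches. Let $\hat\lambda$ be the $\lceil2Q/n\rceil$-th largest result. With high probability, fewer than $2Q/n$ samples lie among the top $K$ arms, and more than $2Q/n$ lie among the top $4K$. Thus $\hat\lambda\le\lambda^*+\sigma$, and at most $4K$ of the $a_i$ exceed $\hat\lambda$.

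The slope of $\Psi$ is at most one. Its minimum over $\sigma\mathbb Z\cap[\hat\lambda,4]$ is therefore within $2\sigma$ of $\Psi(\lambda^*)$.

*Estimating at a threshold.* Fix $\lambda\ge0$ exceeded by at most $4K$ of the $a_i$, and let $Z$ count those arms in a batch. Then $\mathbb EZ\le4b/n\le1$ and $\mathbb EZ^2\le8b/n$. Define
$$Y_\rho=\frac nb\sum_{i\in\text{batch}}(\hat a_i^\rho-\lambda)_+,$$
and let $Y_0$ use the exact $a_i$. We have $\mathbb EY_0=\Psi(\lambda)-\lambda$ and $|Y_\rho-Y_0|\le\rho Zn/b$. Computing both terms of a difference on the same batch gives
$$|\mathbb EY_\sigma-\mathbb EY_0|\le C\sigma,\qquad\mathbb EY_1^2\le Cn/b,\qquad\mathbb E(Y_\rho-Y_{2\rho})^2\le C\rho^2n/b .$$

Write $\mathbb EY_\sigma=\mathbb EY_1+\sum_\rho\mathbb E(Y_\rho-Y_{2\rho})$, summing over dyadic $\rho\in[\sigma,1/2]$. Estimate the level-$\rho$ term, including $\rho=1$, from $\lceil\ell(n/b)\rho^2/\sigma^2\rceil$ independent batches. The total variance is $O(\sigma^2)$. Since $n/b=\widetilde O(m)$, the cost is $\widetilde O(m^2/\sigma^2)$.

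With high probability, medians of $\lceil\ell^2\rceil$ repetitions have error $O(\sigma)$ at all relevant grid points. Minimize over the grid, subtract the estimated quadratic term, and clip to $[-1,1]$. None of the queries depends on $u$ or $\lambda$. ∎

Using fresh copies of these estimators, and independent Bernoulli variables $\xi_\sigma$ with means $\sigma^2/\varepsilon$, set
$$\hat V_e=W_{\sqrt\varepsilon}+\sum_{\text{dyadic }\sigma\in[\varepsilon,\sqrt\varepsilon/2]}\frac{\varepsilon\xi_\sigma}{\sigma^2}\,(W_\sigma-W'_{2\sigma}).$$
A summand is computed only if $\xi_\sigma=1$. The mean telescopes to $\mathbb EW_\varepsilon$, and each term has variance $O(\varepsilon)$.

Clip the result to $[-2,2]$. This moves it by at most its squared error, so for each seed
$$|\mathbb E\hat V_e-V_e|+\mathbb E(\hat V_e-V_e)^2\le C\varepsilon\ell. \tag{10}$$
The expected cost is $\widetilde O(m^2/\varepsilon)$ per epoch. The worst-case cost is $\widetilde O(m^2/\varepsilon^2)$, which is at most half the epoch length by the choice of $\varepsilon$.

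### D.3 Playing the better of two seeds

Draw $u,u'$ independently from $p_e\propto\exp(\frac12\sum_{e'<e}\hat V_{e'})$. Divide the epoch into $K^4$ equal parts. In each part, read at precision $\varepsilon$ every pair consisting of an arm of $u$ or $u'$ and any arm. This determines the average tangent rewards of both seeds, for all actions, within $O(\varepsilon)$.

Run exponential weights across the parts, over $\{u,u'\}\times\{K\text{-sets}\}$, and play the chosen set. Before query costs, this earns at least $\max\{V_e(u),V_e(u')\}-O(\varepsilon)$ per round in expectation. These readings use $NK^{O(1)}$ queries in total, which is negligible even compared with the length of one part.

Since $|V_e|\le1$,
$$\mathbb E\max\{V_e(u),V_e(u')\}=\mathbb E_{p_e}V_e+\tfrac12\mathbb E|V_e(u)-V_e(u')|\ge\mathbb E_{p_e}V_e+\tfrac12\operatorname{Var}_{p_e}V_e .$$
The right side is at least $2\log\mathbb E_{p_e}\exp(V_e/2)$, because $\exp(x)\le1+x+x^2$ on $[-1,1]$.

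By (10) and Jensen's inequality, replacing $V_e$ by $\hat V_e$ raises the expectation of this logarithm by at most $C\varepsilon\ell$. The logarithms then telescope:
$$\mathbb E\sum_e\max\{V_e(u),V_e(u')\}\ge\mathbb E\sum_eV_e(u^*)-2k\ell-C\varepsilon\ell L .$$
As $k/L=\varepsilon$, regret including queries is $\widetilde O(\varepsilon T+m^2/\varepsilon^3)=\widetilde O(m^{1/2}T^{3/4})$. This proves Theorem 5. ∎

## E Proof for the Concave Family

Let $H(y)=1-G(1-y)$. It is increasing and concave, with its first three derivatives bounded by $C$. Use the algorithm of Appendix C.1 on single arms, with weights $1/K$. Given its marginals $q$, sample $S$ from the maximum-entropy law on $K$-sets with those marginals.

Apart from arms that are always included, this law gives each set probability proportional to a product of arm weights. By Newton's inequalities, its inclusion indicators are pairwise negatively correlated. The same holds after conditioning on $i\in S$.

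Put $\mu=\langle q,v\rangle/K$. Then $\bar v(S)$ has variance at most $1/K$ under either law. Conditioning lowers the other marginals by at most one in total, so it shifts the mean by at most $1/K$. Taylor's theorem gives
$$\mathbb EH(\bar v(S))\ge H(\mu)-C/K,\qquad\mathbb E[H'(\bar v(S))\mid i\in S]=H'(\mu)+O(1/K).$$

Feed the algorithm $\hat\lambda_i=H'(\bar v(S))(1-v_i)\mathbf 1\{i\in S\}/q_i$. Its expected regret on these estimates is $O(\sqrt{nT})$, and their bias costs $O(1/K)$ per round. Concavity gives
$$H(\bar v(S^*))-H(\mu)\le\frac1K\sum_i\big(q_i-\mathbf 1\{i\in S^*\}\big)H'(\mu)(1-v_i).$$
Summing over rounds proves Proposition 8. ∎

## F Detailed Discussion of Related Work

### F.1 Hidden dependence and costly information

Concealing a good subset through dependence goes back to Simchowitz et al. (2016). Appendix A applies the parity construction of Anonymous (2027) to blocks and adds the cost of meeting many blocks. Cesa-Bianchi and Papini (2026) use a parity construction for a different reward, with bounds that differ exponentially in the action size.

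That costly information leads to $T^{2/3}$ regret is familiar from partial monitoring and feedback graphs (Alon et al., 2015). Here every action observes its own reward, so the effect is confined to a window of horizons.

The planted pool in Appendix B is a spiked covariance model. Lemma 10 follows the Fourier strategy of Tal (2020) and uses the sharp decision-tree bound of Sherstov et al. (2020).

### F.2 Algorithmic ingredients

Subsampling to locate a planted set appears in Castro et al. (2013) and Rácz and Schiffer (2019). The fitting step combines Maurey's sparsification with the standard Occam bound. The girth argument in Lemma 11 comes from greedy spanners (Althöfer et al., 1993).

Sparse seeds resemble those in Barman (2015). Lemma 12 adapts multilevel estimation of expected shortfall (Giles and Haji-Ali, 2018), and the subsequent debiasing follows Rhee and Glynn (2015). The benefit of choosing the better of two sampled experts is due to Bhaskara et al. (2023). Proposition 8 combines standard online convex optimization with dependent rounding.
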